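\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}[definition]{Algorithm}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Trp}{\mathsf{T}}
\newcommand{\pred}{\textnormal{pred}}
\newcommand{\ared}{\textnormal{ared}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vxi}{\boldsymbol{\xi}}
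\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mZ}{\mathbf{Z}}

\begin{document}

\title{\bfseries\scshape A Short Convergence Proof for Regularized Quasi-Newton Methods in Nonconvex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract.}
Kanzow and Steck proved that their regularized quasi-Newton method is globally convergent whenever the objective is bounded from below and the Hessian approximations are bounded. This note gives a short proof of that result which needs no auxiliary lemma and no case distinction. It rests on one descent estimate and on the observation that, after multiplication by the regularization parameter, all quantities in the acceptance tests have the same leading term. The argument requires only a continuous gradient, and it shows that accumulation points are stationary even without uniform continuity. We also derive the remaining theorem of Kanzow and Steck, the compact representation of the PSB update, from a single block factorization instead of an induction.
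\par}

\section{Introduction}

We are concerned with the unconstrained problem
\begin{equation*}
    \operatornamewithlimits{minimize}_{\vx\in\R^n}\ f(\vx)
\end{equation*}
for a continuously differentiable function $f:\R^n\to\R$. At an iterate $\vx_k$, a \emph{regularized quasi-Newton method} obtains its trial step $\vd_k$ from the linear system
\begin{equation}\label{Eq:Step}
    (\mB_k+\mu_k\mI)\vd_k=-\nabla f(\vx_k).
\end{equation}
The matrix $\mB_k$ stands in for the Hessian, and the parameter $\mu_k>0$ is raised whenever a trial step is rejected.

The main theoretical result of Kanzow and Steck \cite[Thms.~3.4 and~3.5]{KS} concerns a method of this kind. If $f$ is bounded from below and $\{\mB_k\}$ is bounded, then $\liminf_k\|\nabla f(\vx_k)\|=0$. If $\nabla f$ is also uniformly continuous on a set containing the iterates, then $\nabla f(\vx_k)\to0$. The matrices may be indefinite or nonsymmetric, and the level sets may be unbounded.

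The proof in \cite{KS} starts with a lemma on the limiting direction of $\vd_k$, followed by a lemma showing that infinitely many steps succeed. Assuming that the gradients stay away from zero, it then establishes $\mu_k\to\infty$, extracts the successful steps which follow a failure, shows that $\{\vx_k\}$ converges, and reruns the argument of the second lemma at moving base points. Kanzow and Lechner \cite{KL} take the same route for composite problems. The closest recent analysis we know is that of vom Dahl, De Marchi, and Kanzow \cite[Sec.~3.3]{DMK}, who build on Diouane, Habiboullah, and Orban \cite{DHO}. It distinguishes three cases (unbounded iterates, and bounded iterates with bounded or unbounded parameters) and settles each by its own lemma. It also treats a different algorithm, with symmetric matrices and with $\mu_k$ reset to a fixed compact interval after every success.

The proof below shows first that the iterates converge, and then bounds $\mu_k$ instead of driving it to infinity. This has the following advantages:
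\begin{itemize}
\item The acceptance tests are examined only once, through a relation $\mu_k\vd_k\approx-\nabla f(\vx_k)$ which holds uniformly in $k$. We need neither limits of normalized directions nor an error bound for the reduction ratio.
\item There are no cases, and no subsequence of failed steps has to be constructed. That infinitely many steps succeed is an immediate consequence of the bound on $\mu_k$.
\item The passage from $\liminf$ to $\lim$ reuses the initial descent estimate and takes a few lines.
\end{itemize}

The individual tools are known, and the simplification lies in how they are combined. Deducing convergence of the iterates from a descent inequality is a step in \cite{KS,KL,DMK}; see also \cite{AMA}. The asymptotics of $\vd_k$ at a fixed iterate appear in \cite[Lems.~3.2 and~3.3]{KS}. Bounding a parameter by means of an acceptance threshold is standard for trust-region methods \cite[Sec.~6.4]{CGT}, and it is done for regularized L-BFGS in \cite[Lem.~3.6]{TSY} under compactness and strong convexity assumptions. Our proof of the second convergence theorem is a direct form of the classical argument in \cite[Thm.~6.4.6]{CGT}. No result from these sources is used in our proofs.

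Section~\ref{Sec:Method} recalls the algorithm, and Section~\ref{Sec:Conv} proves both convergence theorems. Section~\ref{Sec:PSB}, which is independent of the others, gives a short derivation of the compact representation in \cite[Thm.~4.3]{KS}. Section~\ref{Sec:Final} concludes.

\subsubsection*{Notation}

Vectors and matrices are set in boldface, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We abbreviate $\vg_k:=\nabla f(\vx_k)$. Statement numbers in \cite{KS} refer to the version dated June 5, 2022.

\section{The Regularized Quasi-Newton Method}\label{Sec:Method}

\subsection{Motivation}

Informally, a large value of $\mu_k$ makes the solution of \eqref{Eq:Step} close to the short gradient step $-\vg_k/\mu_k$, and such a step should be accepted. How large $\mu_k$ has to be depends on $\vx_k$, and the required value could grow without bound if the iterates escape to infinity. However, while the gradient norms stay above a positive constant, each unit of distance traveled costs a fixed amount of objective value. The iterates then cannot escape, and one threshold serves for the entire run.

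\subsection{Statement of the Algorithm}

A trial step is judged by its \emph{predicted} and \emph{actual reductions},
\begin{equation*}
    \pred_k:=-\vg_k^{\Trp}\vd_k-\tfrac12\vd_k^{\Trp}\mB_k\vd_k,
    \qquad
    \ared_k:=f(\vx_k)-f(\vx_k+\vd_k).
\end{equation*}
The following is \cite[Alg.~2.1]{KS}, with its two acceptance tests written side by side.

\begin{algorithm}[Regularized quasi-Newton method]\label{Alg}
Fix $\vx_0\in\R^n$, $\mu_0>0$, $0<p_{\min}<1$, $0<c_1<c_2<1$, and $0<\sigma_1<1<\sigma_2$. For $k=0,1,2,\ldots$, proceed as follows.
\begin{enumerate}[leftmargin=*,label=\textbf{Step~\arabic*.}]
\item Select $\mB_k\in\R^{n\times n}$, and let $\vd_k$ be a solution of \eqref{Eq:Step} if there is one. Step $k$ is called \emph{successful} if $\vd_k$ exists and
\begin{equation}\label{Eq:Tests}
    \pred_k>p_{\min}\|\vg_k\|\|\vd_k\|
    \qquad\text{and}\qquad
    \ared_k>c_1\,\pred_k.
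\end{equation}
\item After a successful step, put $\vx_{k+1}:=\vx_k+\vd_k$. Put $\mu_{k+1}:=\sigma_1\mu_k$ if $\ared_k>c_2\,\pred_k$, and $\mu_{k+1}:=\mu_k$ otherwise.
\item After an unsuccessful step, put $\vx_{k+1}:=\vx_k$ and $\mu_{k+1}:=\sigma_2\mu_k$.
\end{enumerate}
\end{algorithm}

The first test in \eqref{Eq:Tests} forces $\pred_k>0$, so the second is the usual ratio test. Our successful steps include those called highly successful in \cite{KS}. We have left out the stopping criterion, so that the sequence of iterates is always infinite.

\section{Convergence Analysis}\label{Sec:Conv}

The hypotheses are those of \cite{KS}, except that second derivatives of $f$ are not required.

\begin{assumption}[Boundedness]\label{Asm}
The function $f$ is continuously differentiable and bounded from below, and the sequence $\{\mB_k\}$ is bounded.
\end{assumption}

Put $c:=c_1p_{\min}$. Every step $j$ of Algorithm~\ref{Alg} satisfies
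\begin{equation*}
    f(\vx_j)-f(\vx_{j+1})\ge c\,\|\vg_j\|\|\vx_{j+1}-\vx_j\|,
\end{equation*}
because either \eqref{Eq:Tests} holds or both sides vanish. Hence $f(\vx_k)$ decreases to a finite limit $f_*$. For $\varepsilon>0$ and $k\le\ell$, summation and the triangle inequality give
\begin{equation}\label{Eq:Distance}
    \|\vx_\ell-\vx_k\|\le\frac{f(\vx_k)-f_*}{c\,\varepsilon}
    \qquad\text{whenever }\|\vg_j\|\ge\varepsilon\text{ for all }k\le j<\ell.
\end{equation}

\begin{theorem}[Global convergence I]\label{Thm:I}
Under Assumption~\ref{Asm}, Algorithm~\ref{Alg} yields $\liminf_{k\to\infty}\|\vg_k\|=0$. Thus, for every $\varepsilon>0$, the stopping test $\|\vg_k\|<\varepsilon$ is met after finitely many steps.
\end{theorem}

\begin{proof}
Suppose not. After discarding finitely many steps, we have $\|\vg_k\|\ge\varepsilon>0$ for all $k$. By \eqref{Eq:Distance}, $\{\vx_k\}$ is a Cauchy sequence, so some constant $\beta$ bounds all $\|\vg_k\|$ as well as all $\|\mB_k\|$.

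Consider any step with $\mu_k\ge2\beta$. Then \eqref{Eq:Step} has a unique solution, and $\|\vd_k\|\le\beta/(\mu_k-\beta)\le1$. Thus $\vd_k=o(1)$, where $o(1)$ denotes a term bounded in norm by a function of $\mu_k$ which is independent of $k$ and vanishes at infinity. By \eqref{Eq:Step},
\begin{equation*}
    -\mu_k\vd_k=\vg_k+\mB_k\vd_k=\vg_k+o(1).
\end{equation*}
The mean value theorem gives $\ared_k=-\nabla f(\vxi_k)^{\Trp}\vd_k$ with $\|\vxi_k-\vx_k\|\le\|\vd_k\|$. Here $\nabla f(\vxi_k)=\vg_k+o(1)$, since $\nabla f$ is uniformly continuous on bounded sets. Therefore
\begin{alignat*}{2}
    \mu_k\|\vg_k\|\|\vd_k\| &=\|\vg_k\|\,\|\mu_k\vd_k\| &&=\|\vg_k\|^2+o(1),\\
    \mu_k\,\pred_k &=(\vg_k+\tfrac12\mB_k\vd_k)^{\Trp}(-\mu_k\vd_k) &&=\|\vg_k\|^2+o(1),\\
    \mu_k\,\ared_k &=\nabla f(\vxi_k)^{\Trp}(-\mu_k\vd_k) &&=\|\vg_k\|^2+o(1).
\end{alignat*}
As $\|\vg_k\|\ge\varepsilon$ and $p_{\min},c_1<1$, there is an $M\ge2\beta$ such that every step with $\mu_k\ge M$ passes both tests in \eqref{Eq:Tests}.

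Successful steps never raise the parameter, so $\mu_k\le\max\{\mu_0,\sigma_2M\}$ for all $k$. Since each failure multiplies $\mu_k$ by $\sigma_2>1$, infinitely many steps succeed. Along these steps,
\begin{equation*}
    \vg_k=-(\mB_k+\mu_k\mI)(\vx_{k+1}-\vx_k)\to0,
\end{equation*}
which contradicts $\|\vg_k\|\ge\varepsilon$.
\end{proof}

A second application of \eqref{Eq:Distance} gives the stronger conclusion. In \cite{KS}, part~(b) is obtained under the additional hypothesis of part~(a).

\begin{theorem}[Global convergence II]\label{Thm:II}
Under Assumption~\ref{Asm}, the iterates of Algorithm~\ref{Alg} have the following properties.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\nabla f$ is uniformly continuous on some set containing $\{\vx_k\}$, then $\vg_k\to0$.
\item Each accumulation point of $\{\vx_k\}$ is stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varepsilon>0$ be arbitrary. By Theorem~\ref{Thm:I}, for each $k$ there is a first index $\ell(k)\ge k$ with $\|\vg_{\ell(k)}\|<\varepsilon$. By \eqref{Eq:Distance}, $\vx_{\ell(k)}-\vx_k\to0$. In the situation of (a), this implies $\vg_{\ell(k)}-\vg_k\to0$, so $\limsup_k\|\vg_k\|\le\varepsilon$. For (b), any accumulation point $\bar{\vx}$ of $\{\vx_k\}$ is also one of $\{\vx_{\ell(k)}\}$, so $\|\nabla f(\bar{\vx})\|\le\varepsilon$.
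\end{proof}

This completes the proof of the main result. The order of the argument also allows the assumption on the matrices to be weakened.

\begin{remark}[Automatic boundedness]\label{Rem:Bounded}
The bound on $\{\mB_k\}$ was used only after $\{\vx_k\}$ had been shown to converge. Both theorems therefore remain true if we merely know that \emph{convergence of $\{\vx_k\}$ implies boundedness of $\{\mB_k\}$}. For twice continuously differentiable $f$, this implication holds for the exact Hessians $\mB_k=\nabla^2f(\vx_k)$. In that case, a lower bound on $f$ is the only further hypothesis needed for Theorems~\ref{Thm:I} and~\ref{Thm:II}(b).
\end{remark}

\section{Powell-Symmetric-Broyden Matrices}\label{Sec:PSB}

For large $n$, equation \eqref{Eq:Step} is solved by means of a \emph{compact representation} of $\mB_k$ in the sense of Byrd, Nocedal, and Schnabel \cite{BNS}. Kanzow and Steck found such a representation for the Powell-symmetric-Broyden (PSB) update. They prove it by combining a product formula from \cite{BNS} with an induction on block matrices. Brust \cite{Brust} treats a larger class of rank-two updates, again by induction. We read off the formula from the secant equations instead. The device of collecting successive low-rank corrections in a triangular matrix is familiar from \cite{SVL,BNS}.

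In this section, the index counts the updates applied to an arbitrary initial matrix $\mB_0\in\R^{n\times n}$. Given pairs $(\vs_j,\vy_j)$ with $\vs_j\ne0$ for $j=0,\ldots,m-1$, the PSB matrices are defined by
\begin{equation}\label{Eq:PSB}
    \mB_{j+1}=\mB_j+\frac{\vr_j\vs_j^{\Trp}+\vs_j\vr_j^{\Trp}}{\vs_j^{\Trp}\vs_j}
    -\frac{\vr_j^{\Trp}\vs_j}{(\vs_j^{\Trp}\vs_j)^2}\,\vs_j\vs_j^{\Trp},
    \qquad \vr_j:=\vy_j-\mB_j\vs_j.
\end{equation}
Multiplication by $\vs_j$ gives the secant equation $\mB_{j+1}\vs_j=\vy_j$. Let $\mS,\mW\in\R^{n\times m}$ have the columns $\vs_j$ and $\mb{w}_j:=\vy_j-\mB_0\vs_j$, respectively.

\begin{theorem}[Compact representation of PSB]\label{Thm:PSB}
Let $\mU$ be the upper triangle of $\mS^{\Trp}\mS$, diagonal included, and let $\mb{L}$ and $\mb{D}$ be the strict lower triangle and the diagonal of $\mS^{\Trp}\mW$. Then the matrix $\mb{Q}$ below is invertible, and
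\begin{equation*}
    \mB_m=\mB_0+
    \begin{bmatrix}\mS&\mW\end{bmatrix}\mb{Q}^{-1}\begin{bmatrix}\mS&\mW\end{bmatrix}^{\Trp},
    \qquad
    \mb{Q}:=\begin{bmatrix}0&\mU\\ \mU^{\Trp}&\mb{L}+\mb{D}+\mb{L}^{\Trp}\end{bmatrix}.
\end{equation*}
\end{theorem}

\begin{proof}
Write \eqref{Eq:PSB} as
\begin{equation*}
    \mB_{j+1}-\mB_j=\vs_j\vz_j^{\Trp}+\vz_j\vs_j^{\Trp},
    \qquad
    \vz_j:=\frac{\vr_j}{\vs_j^{\Trp}\vs_j}-\frac{\vr_j^{\Trp}\vs_j}{2(\vs_j^{\Trp}\vs_j)^2}\,\vs_j.
\end{equation*}
Let $\mZ$ have the columns $\vz_j$, and let $\mT$ be the upper triangle of $\mZ^{\Trp}\mS$, diagonal included. The secant equations become
\begin{equation}\label{Eq:Secant}
    \mb{w}_j=(\mB_{j+1}-\mB_0)\vs_j=\sum_{l\le j}(\vs_lT_{lj}+\vz_lU_{lj}),
    \qquad\text{that is,}\quad \mW=\mS\mT+\mZ\mU.
\end{equation}
For $i\ge j$, the inner product of \eqref{Eq:Secant} with $\vs_i$ is
\begin{equation*}
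    \vs_i^{\Trp}\mb{w}_j=\sum_{l\le j}(U_{li}T_{lj}+T_{li}U_{lj})=(\mU^{\Trp}\mT+\mT^{\Trp}\mU)_{ij}.
\end{equation*}
By symmetry, $\mb{L}+\mb{D}+\mb{L}^{\Trp}=\mU^{\Trp}\mT+\mT^{\Trp}\mU$. Together with \eqref{Eq:Secant}, this says that
\begin{equation*}
    \begin{bmatrix}\mS&\mW\end{bmatrix}=\begin{bmatrix}\mS&\mZ\end{bmatrix}\mb{R},
    \qquad \mb{Q}=\mb{R}^{\Trp}\mb{J}\mb{R},
    \qquad\text{where }
    \mb{R}:=\begin{bmatrix}\mI&\mT\\0&\mU\end{bmatrix},\quad
    \mb{J}:=\begin{bmatrix}0&\mI\\\mI&0\end{bmatrix}.
\end{equation*}
The matrix $\mb{R}$ is triangular with positive diagonal, and $\mb{J}^{-1}=\mb{J}$. Hence $\mb{Q}$ is invertible, and $\mb{R}$ cancels:
\begin{equation*}
    \begin{bmatrix}\mS&\mW\end{bmatrix}\mb{Q}^{-1}\begin{bmatrix}\mS&\mW\end{bmatrix}^{\Trp}
    =\begin{bmatrix}\mS&\mZ\end{bmatrix}\mb{J}\begin{bmatrix}\mS&\mZ\end{bmatrix}^{\Trp}
    =\mS\mZ^{\Trp}+\mZ\mS^{\Trp}=\mB_m-\mB_0.\qedhere
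\end{equation*}
\end{proof}

A limited memory PSB matrix is obtained by applying \eqref{Eq:PSB} to the currently stored pairs and the current initial matrix. Theorem~\ref{Thm:PSB} therefore covers every iteration of the limited memory method.

\section{Final Remarks}\label{Sec:Final}

All three theorems of \cite{KS} have been recovered without additional hypotheses. The convergence proof needs the distance estimate \eqref{Eq:Distance}, the mean value theorem, and very little information about the parameter update: a failure multiplies $\mu_k$ by $\sigma_2$, and a success keeps it positive without raising it. In particular, the proof applies unchanged when a floor $\mu_{\min}\le\mu_0$ is imposed on the parameter, as in the monotone implementations tested in \cite{KS}. Their nonmonotone variants lie outside the theorems of \cite{KS} and are not covered here either.

{\footnotesize
\begin{thebibliography}{10}

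\bibitem{AMA}
P.-A. Absil, R.~Mahony, and B.~Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
\emph{SIAM J. Optim.}, 16(2):531--547, 2005.

\bibitem{Brust}
J.~J. Brust.
Useful compact representations for data-fitting.
arXiv:2403.12206, 2024.

\bibitem{BNS}
R.~H. Byrd, J.~Nocedal, and R.~B. Schnabel.
Representations of quasi-Newton matrices and their use in limited memory methods.
\emph{Math. Program.}, 63:129--156, 1994.

\bibitem{CGT}
A.~R. Conn, N.~I.~M. Gould, and Ph.~L. Toint.
\emph{Trust-Region Methods}.
SIAM, Philadelphia, 2000.

\bibitem{DHO}
Y.~Diouane, M.~L. Habiboullah, and D.~Orban.
A proximal modified quasi-Newton method for nonsmooth regularized optimization.
arXiv:2409.19428, 2024.

\bibitem{KL}
C.~Kanzow and T.~Lechner.
Efficient regularized proximal quasi-Newton methods for large-scale nonconvex composite optimization problems.
arXiv:2210.07644, 2022.

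\bibitem{KS}
C.~Kanzow and D.~Steck.
Regularization of limited memory quasi-Newton methods for large-scale nonconvex minimization.
\emph{Math. Program. Comput.}, 15(3):417--444, 2023. arXiv:1911.04584.

\bibitem{SVL}
R.~Schreiber and C.~Van Loan.
A storage-efficient WY representation for products of Householder transformations.
\emph{SIAM J. Sci. Statist. Comput.}, 10(1):53--57, 1989.

\bibitem{TSY}
H.~Tankaria, S.~Sugimoto, and N.~Yamashita.
A regularized limited memory BFGS method for large-scale unconstrained optimization and its efficient implementations.
arXiv:2101.04413, 2021.

\bibitem{DMK}
S.~vom Dahl, A.~De Marchi, and C.~Kanzow.
Proximal limited-memory quasi-Newton methods for nonsmooth nonconvex optimization.
arXiv:2605.11627, 2026.

\end{thebibliography}
}

\end{document}
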